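# On necessary and sufficient conditions for complete convergence over classes of widely orthant-dependent random variables and their applications in strong laws

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, the largest tail probability of a sum of widely orthant-dependent (WOD) random variables with prescribed marginals and dominating coefficient is determined, up to absolute constants in the level and in the probability. The same is done for maximal partial sums. This gives an explicit condition which is necessary and sufficient for complete convergence to hold for all row-wise WOD arrays with given marginals and coefficients. No moment or growth assumption is made. The criterion replaces the sufficient conditions of Wang et al. (2014), and it extends their theorem on weighted sums to maximal sums and to coefficients of any polynomial order. As an application, let $X$ be centered and let the coefficients $g(n)$ be nondecreasing with $\log g(n)\asymp\log n$. Then Kolmogorov's strong law holds for all WOD sequences with these coefficients and marginal $X$ if and only if $E|X|\log\log(3+|X|)<\infty$. The Marcinkiewicz–Zygmund law of order $1<p<2$ is characterized in the same setting.

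**Keywords** Widely orthant-dependent random variables · Complete convergence · Two-sided tail estimate · Weighted sums · Strong law of large numbers

**Mathematics Subject Classification** 60F15 · 60E15

## 1 Introduction

For independent summands, the marginal distributions decide whether a law of large numbers holds. Under a dependence condition, the natural counterpart is to ask which marginals guarantee the law for every joint distribution that the condition allows. We answer this question for complete convergence under the following structure, due to Wang et al. (2013).

**Definition 1.1** A random vector $(X_1,\dots,X_n)$ is widely orthant dependent (WOD) with coefficient $g\ge1$ if, for all real $x_1,\dots,x_n$,

$$P\Big(\bigcap_{i}\{X_i>x_i\}\Big)\le g\prod_{i}P(X_i>x_i),\qquad P\Big(\bigcap_{i}\{X_i\le x_i\}\Big)\le g\prod_{i}P(X_i\le x_i).$$

A sequence is WOD with coefficients $g(n)$ if its first $n$ terms are WOD with coefficient $g(n)$ for every $n$. An array $\{X_{ni},1\le i\le k_n,n\ge1\}$ is row-wise WOD with coefficients $g_n$ if its $n$th row is WOD with coefficient $g_n$ for every $n$.

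The case $g=1$ is negative orthant dependence, and bounded coefficients give extended negative dependence (END). For END sequences, Chen et al. (2010) proved Kolmogorov's strong law, and Dzung and Thành (2021) obtained a Baum–Katz theorem under the classical moment condition.

For unbounded coefficients, Wang et al. (2014) proved a general complete convergence theorem, recalled as Theorem 3.1 below. They applied it to weighted sums, where coefficients of order $n^{\gamma\lambda}$, $0\le\lambda<1$, cost $\lambda$ additional moments. Further sufficient conditions were given by Qiu and Chen (2014), Chen and Sung (2021), Chen et al. (2023) and Song (2025). Chen and Sung (2019) obtained Spitzer's and Kolmogorov's laws under a condition of the form $E|X|g(|X|)<\infty$. For polynomial coefficients, Lita da Silva (2019) proved a Hsu–Robbins type theorem without additional moments. He also proved a strong law with norming $n^{1/p}(\log n)^{1-1/p}$ when $E|X|^p<\infty$, $1<p<2$. These results do not determine how much the dependence really costs.

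The purpose of this paper is to determine that cost, for arbitrary marginals and coefficients. It is measured by the following quantities.

**Definition 1.2** Let $X_i$ have distribution $F_i$ and a fixed median $m_i$, $1\le i\le n$. Write $\tau_x(z)=\max\{-x,\min\{z,x\}\}$. For $x>0$, $g\ge1$ and $0<u\le1$, put

$$Y_i=\min\{|X_i-m_i|/x,\,1\},\qquad w(y)=\min\{(eg/u)^y-1,\,1/u\},$$

$$\Phi(u)=\Phi(u;x,g)=\sum_{i=1}^n\int_0^1\min\{1,\,E\,w(Y_i)I(Y_i>s)\}\,ds,$$

$$\rho(x,g)=\sup\{u\in(0,1]:\Phi(u;x,g)\ge1\},\qquad \sup\emptyset=0 .$$

With $A_k(x)=\sum_{i\le k}[m_i+E\tau_x(X_i-m_i)]$, define

$$R(x,g)=\max\{\rho(x,g),\,I(|A_n(x)|>x)\},\qquad R^*(x,g)=\max\{\rho(x,g),\,I(\max_{k\le n}|A_k(x)|>x)\}.$$

These quantities involve only the marginals and $g$. We show that $R$ describes the largest possible tail of the sum, and $R^*$ that of the maximal partial sum (Theorem 2.1). The main result, Theorem 3.2, is the resulting criterion for complete convergence over the whole class of arrays. The closest earlier estimates concern independent summands and are due to Hahn and Klass (1997) and Hitczenko and Montgomery-Smith (2001). The main new step here is the construction of a nearly extremal joint law with exactly the prescribed marginals and coefficient.

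**Definition 1.3** An array $\{X_{ni}\}$ is stochastically dominated by $X$ if $P(|X_{ni}|>x)\le CP(|X|>x)$ for some constant $C$ and all $n$, $i$ and $x\ge0$.

Throughout, $S_k=X_1+\dots+X_k$, $z^+=\max\{z,0\}$ and $a\wedge b=\min\{a,b\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. Numerical constants are not optimized.

Section 2 contains the tail estimates. Complete convergence is treated in Sect. 3, and strong laws for sequences in Sect. 4.

## 2 Inequalities for WOD random variables

The first lemma is the basic property of WOD vectors from Wang et al. (2013); see also Lemma 2.1 of Wang et al. (2014).

**Lemma 2.1** *Let $(X_1,\dots,X_n)$ be WOD with coefficient $g$, and let $f_i\ge0$ be all nondecreasing or all nonincreasing. Then $E\prod_if_i(X_i)\le g\prod_iEf_i(X_i)$. In particular, every subvector is WOD with coefficient $g$.*

The next proof uses chaining with decreasing truncation levels. This method appears in Ossiander (1987) and Rio (1995), and Dzung and Thành (2021) applied it to END sequences.

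**Lemma 2.2** *In the setting of Lemma 2.1, suppose that $\xi_i=f_i(X_i)\in[0,1]$ and $\sum_iE\xi_i^2\le L$, where $L\ge1$. Then*

$$P\Big(\max_{k\le n}\Big|\sum_{i\le k}(\xi_i-E\xi_i)\Big|>31L\Big)\le12ge^{-L}.$$

*Proof* Put $a_j=2^{-j/2}$, and call $\sum_{i\in B}E\xi_i^2$ the weight of an interval $B$ of indices. A nonempty interval splits into an interval $B'$, a single index and an interval $B''$, where $B'$ and $B''$ each have at most half of its weight. Start from $\{1,\dots,n\}$ and split repeatedly. Generation $j\ge0$ then has at most $2^j$ nonempty intervals, each of weight at most $La_j^2$. Define

$$T_j(B)=\sum_{i\in B}[\xi_i\wedge a_j-E(\xi_i\wedge a_j)],\qquad U_j(B)=\sum_{i\in B}(\xi_i\wedge a_j-\xi_i\wedge a_{j+1}).$$

Let $B$ belong to generation $j$. Since $(z-a)^+\le z^2/(4a)$, we have $EU_j(B)\le La_j/2$. We use $e^z\le1+z+z^2$ on $[-1,1]$ and $e^z\le1+2z$ on $[0,1]$. By Lemma 2.1, each of $\exp\{\pm T_j(B)/a_j\}$ and $\exp\{U_j(B)/a_j\}$ has mean at most $ge^L$. Hence, outside an event of probability at most $3ge^{-L}\sum_{j\ge0}(2/e)^j\le12ge^{-L}$,

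$$|T_j(B)|\le(2L+j)a_j,\qquad U_j(B)\le(2L+j)a_j \tag{1}$$

for all $j$ and all $B$ in generation $j$.

Assume (1). Let $M_j$ be the maximum of $|T_j(B_0)|$ over initial segments $B_0$ of intervals $B$ in generation $j$, with $M_j=0$ if there are none. We have

$$T_j(B_0)=T_{j+1}(B_0)+U_j(B_0)-EU_j(B_0),\qquad 0\le U_j(B_0)\le U_j(B).$$

Either $B_0$ is an initial segment of $B'$, or it consists of $B'$, one index and an initial segment of $B''$. Therefore

$$M_j\le M_{j+1}+(2L+j)a_j+(2L+j+2)a_{j+1}.$$

Since $M_j=0$ for $j\ge n$, summation gives $M_0\le31L$. □

The function $\Phi$ is continuous and nonincreasing in $u$. For fixed $u$, let $s_i$ be the least $s\in[0,1]$ with $Ew(Y_i)I(Y_i>s)\le1$. Then

$$\Phi(u)=\sum_{i=1}^n\big[s_i+E\,w(Y_i)(Y_i-s_i)^+\big]. \tag{2}$$

Note also that $w(1)=1/u$.

**Lemma 2.3** *If $(X_1,\dots,X_n)$ is WOD with coefficient $g$, then for all $x>0$,*

$$P\Big(\max_{k\le n}|S_k-A_k(x)|>70x\Big)\le13\rho(x,g).$$

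*Proof* We may assume that $x=1$, $m_i=0$ and $\rho=\rho(1,g)<1$. Take $u\in(\rho,1]$ and put $L=\log(eg/u)$. Then $\Phi(u)<1$. The $i$th integral in $\Phi(u)$ is at least $\min\{1,P(|X_i|\ge1)/u\}$, so $\sum_iP(|X_i|\ge1)<u$.

Write

$$\tau_1(X_i)=\tau_{s_i}(X_i)+\big((X_i\wedge1)-s_i\big)^+-\big(((-X_i)\wedge1)-s_i\big)^+ .$$

By (2), the centered partial sums of the first terms are bounded by $2\sum_is_i\le2$. Let $\{Z_i\}$ be either of the two families of positive parts. Its members are monotone functions of the $X_i$, all in the same direction, and $\sum_iEZ_iw(Z_i)\le1$ by (2).

Put $y_0=L^{-1}\log(1+1/u)$ and $\zeta_i=L(Z_i\wedge y_0)$. Then $w(Z_i)=e^{\zeta_i}-1$, and

$$Z_i=\frac{\zeta_i\wedge1}{L}+\frac{(\zeta_i-1)^+}{L}+(Z_i-y_0)^+,$$

$$\sum_iE\zeta_i(e^{\zeta_i}-1)\le L,\qquad \sum_iE(Z_i-y_0)^+\le u .$$

Lemma 2.2 applies to $\zeta_i\wedge1$. Next, $e^{(z-1)^+}-1\le z(e^z-1)$ for $z\ge0$. Thus $\sum_i(\zeta_i-1)^+$ has mean at most $L$, and by Lemma 2.1 it exceeds $2L$ with probability at most $ge^{-L}$. Finally, $\sum_i(Z_i-y_0)^+$ exceeds $1$ with probability at most $u$.

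Centered partial sums of nonnegative variables are bounded in absolute value by the larger of the full sum and its mean. Hence

$$P\Big(\max_k\Big|\sum_{i\le k}(Z_i-EZ_i)\Big|>34\Big)\le13ge^{-L}+u\le6u .$$

Combining the two families, the probability in the lemma is at most $13u$. Let $u\downarrow\rho$. □

For the converse we change the measure, as is usual for large deviation lower bounds. Under unrestricted dependence, mixtures of two product measures provide extremal examples; see Louart and Tan (2026). Here the density must stay below $g$. We therefore stop both likelihood ratios, and balance them so that stopping does not alter the marginals.

**Lemma 2.4** *Let $\delta=10^{-10}$, $\mu=F_1\otimes\dots\otimes F_n$, $x>0$ and $g\ge1$. There is a probability measure $Q$ with marginals $F_1,\dots,F_n$ and density $D=dQ/d\mu\le g$ such that*

$$Q(|S_n|>\delta x)\ge\delta R(x,g),\qquad \int D\log D\,d\mu\le\rho(x,g)\log g .$$

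*Proof* In this proof $E$ denotes integration with respect to $\mu$. Replace $X_i$ by $(X_i-m_i)/x$ and put $a=-\sum_im_i/x$. The event of interest becomes $\{|S_n-a|>\delta\}$. Let $\epsilon$ be its $\mu$-probability. If $\epsilon\ge\delta R$, take $D=1$. From now on assume $\epsilon<\delta R\le\delta$.

*Step 1: consequences for the independent vector.* Put $\eta=2\delta$ and $\xi_i=\tau_\eta(X_i)$. We claim that

$$\sum_i\mu(|X_i|>\eta)\le16\epsilon,\qquad \sum_iE\xi_i^2\le20\eta^2,\qquad \Big|a-\sum_iE\xi_i\Big|\le15\delta . \tag{3}$$

Let $X_i^s$ be independent symmetrizations of the $X_i$. Since $0$ is a median, $\mu(|X_i|>z)\le2P(|X_i^s|>z)$. Lévy's inequality (Ledoux and Talagrand 1991, Proposition 2.3) gives

$$P\big(\max_i|X_i^s|>\eta\big)\le2P\Big(\Big|\sum_iX_i^s\Big|>\eta\Big)\le4\epsilon .$$

So $\sum_iP(|X_i^s|>\eta)\le-\log(1-4\epsilon)\le8\epsilon$, which proves the first claim.

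For $0\le t\le1/\eta$, the characteristic function of $S_n$ has modulus at least $(1-\epsilon)\cos(1/2)-\epsilon\ge1/2$. Hence $\sum_iE(1-\cos tX_i^s)\le\log4$. Average over $t$ and use $1-(\sin z)/z\ge(z^2\wedge1)/7$. This yields $\sum_iE\xi_i^2\le14\eta^2\log4\le20\eta^2$.

By Chebyshev's inequality, the events $\{|\sum_i(\xi_i-E\xi_i)|\le7\eta\}$, $\{S_n=\sum_i\xi_i\}$ and $\{|S_n-a|\le\delta\}$ have a common point. This proves the third claim.

It follows from (3) that $|a-\sum_iE\tau_1(X_i)|\le31\delta<1$. So the indicator in $R$ vanishes, and $u:=\rho=R>0$. Thus $\epsilon<\delta u$ and $\Phi(u)\ge1$. Put

$$L=\log(eg/u),\qquad \kappa=1/192,\qquad K=e^{8+L/4}.$$

*Step 2: perturbations of the marginals.* Let $h_i^0=w(Y_i)[I(Y_i>s_i)+\theta_iI(Y_i=s_i)]$. If $s_i=0$, take $\theta_i=0$. If $s_i>0$, its minimality allows us to choose $\theta_i\in[0,1]$ with $Eh_i^0=1$. Then $Eh_i^0\le1$ for all $i$, and $\sum_iEY_ih_i^0=\Phi(u)\ge1$ by (2).

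The events $\{|X_i|>\eta\}$ contribute at most $16\epsilon/u<1/2$ to this sum. After changing the signs of $a$ and of all $X_i$ if necessary, the events $\{0<X_i\le\eta\}$ contribute at least $1/4$. Multiply $h_i^0I(0<X_i\le\eta)$ by a suitable common constant, at most $4\kappa$. We obtain functions $h_i$ of $X_i$, vanishing outside $\{0<X_i\le\eta\}$, with

$$0\le h_i\le w(Y_i),\qquad Eh_i\le1/2,\qquad \sum_iE\xi_ih_i=\kappa .$$

Set

$$d_i=h_i-\frac{Eh_i}{\mu(X_i\le0)}\,I(X_i\le0).$$

Then $Ed_i=0$, $-1\le d_i\le1/u$ and $E\xi_id_i\ge E\xi_ih_i$.

Let $H_i=Eh_i\log(1+h_i)$. Since $\log(1+h_i)\le LY_i$, we have $\sum_iH_i\le\kappa L$. Jensen's inequality gives $(Eh_i)^2\le2H_i$, so $Ed_i^2I(X_i\le0)\le4H_i$. Also $uh_i\le h_i\wedge1\le2\log(1+h_i)$, so $uEh_i^2\le2H_i$. The function $\varphi(z)=(1+z)\log(1+z)-z$ is at most $z^2$ for $z\ge-1$, and at most $z\log(1+z)$ for $z\ge0$. Consequently, for $0\le t\le1$,

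$$E\varphi(td_i)\le5H_i,\qquad E\varphi(-tud_i)\le6uH_i . \tag{4}$$

*Step 3: two balanced likelihood ratios.* Start from $D_0^+=D_0^-=1$ and define recursively

$$J_k^\pm=I(D_{k-1}^\pm\le K),\qquad \pi_k^\pm=E(D_{k-1}^\pm J_k^\pm),$$

$$D_k^+=D_{k-1}^+(1+J_k^+\pi_k^-d_k),\qquad D_k^-=D_{k-1}^-(1-uJ_k^-\pi_k^+d_k).$$

These are nonnegative $\mu$-martingales of mean one, and each stays constant after it first exceeds $K$. Hence $D_n^+\le K(1+1/u)$ and $D_n^-\le K(1+u)$. Moreover,

$$E(D_n^+\mid X_k)=1+\pi_k^+\pi_k^-d_k,\qquad E(D_n^-\mid X_k)=1-u\pi_k^+\pi_k^-d_k .$$

Therefore

$$D=\frac{uD_n^++D_n^-}{1+u}\le2K$$

is the density of a measure $Q$ with the same marginals as $\mu$.

Let $Q^\pm$ have density $D_n^\pm$. The increment of $ED_k^+\log D_k^+$ at step $k$ equals $\pi_k^+E\varphi(\pi_k^-d_k)$. That of $ED_k^-\log D_k^-$ equals $\pi_k^-E\varphi(-u\pi_k^+d_k)$. So (4) gives

$$ED_n^+\log D_n^+\le5\kappa L,\qquad ED_n^-\log D_n^-\le6u\kappa L . \tag{5}$$

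Since $z\log z\ge-1$, we get $Q^\pm(D_n^\pm>K)\le(6\kappa L+1)/\log K=1/8$. In particular, $\pi_k^\pm\ge7/8$ for all $k$.

*Step 4: the shift of the sum.* Under $Q^+$, the conditional density of $X_k$ given the past is $1+J_k^+\pi_k^-d_k\le1+h_k$. Thus

$$N=\sum_k\big(\xi_k-E\xi_k-J_k^+\pi_k^-E\xi_kd_k\big)$$

is a sum of $Q^+$-martingale differences. Its second moment under $Q^+$ is at most $\sum_kE\xi_k^2(1+h_k)\le20\eta^2+\eta\kappa$. By Chebyshev's inequality, the event $G=\{D_n^+\le K,\ |N|\le3\kappa/8\}$ has $Q^+(G)\ge3/4$.

On $G$ all $J_k^+$ equal $1$, so $\sum_k(\xi_k-E\xi_k)\ge7\kappa/8-3\kappa/8=\kappa/2$. Since $\kappa/2-15\delta>\delta$, (3) yields

$$G\subset\{|S_n-a|>\delta\}\cup\{\max_i|X_i|>\eta\}. \tag{6}$$

Under $\mu$, this gives $3/(4K)\le\mu(G)\le17\epsilon<17\delta u$. As $K^2\ge e^{16}$, we conclude that

$$g=e^{-33}uK^4\ge\frac{3e^{-17}}{68\delta}\,K\ge2K .$$

Hence $D\le g$. Under $Q$, (6) and (3) give

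$$Q(|S_n-a|>\delta)\ge\frac{3u}{4(1+u)}-16\delta u\ge\delta u .$$

Finally, convexity and (5) give $ED\log D\le11\kappa uL\le44\kappa u\log K\le u\log g$. □

The two bounds combine as follows.

**Theorem 2.1** *Let $F_1,\dots,F_n$ be arbitrary distributions, $g\ge1$, $x>0$ and $\delta=10^{-10}$. Take suprema over all WOD vectors with these marginals and coefficient $g$. Then*

$$\delta R(x/\delta,g)\le\sup P(|S_n|>x)\le13R(x/71,g),$$

$$\delta R^*(x/\delta,g)\le\sup P\Big(\max_{k\le n}|S_k|>x\Big)\le13R^*(x/71,g).$$

*Each lower bound is satisfied by a law with density at most $g$ with respect to the product measure. For $g=1$ this law is the product measure itself.*

*Proof* The upper bounds follow from Lemma 2.3. A law with the given marginals and density at most $g$ is WOD with coefficient $g$. So Lemma 2.4 gives the first lower bound, and also the second when the indicator in $R^*$ vanishes. If $|A_k(x/\delta)|>x/\delta$ for some $k$, apply Lemma 2.4 to $F_1,\dots,F_k$ with coefficient $1$. It shows that $P(|S_k|>x)\ge\delta$ for the independent vector. □

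The last lemma collects rules for estimating $\rho$.

**Lemma 2.5**

(i) *If $r\ge1$ and $\log(eg'/u)\le r\log(eg/u)$, then $\Phi(u;rx,g')\le\Phi(u;x,g)$. In particular, $\rho(rx,g')\le\rho(x,g)$ if $\log(eg')\le r\log(eg)$.*

(ii) $\rho(x,g)\le e\sum_iE\min\{Y_i^2\log(eg),\,Y_i\}$.

(iii) *Let $y,v\in(0,1]$ and $L_0=\log(eg/v)$. If $L_0e^{L_0y}\sum_iEY_i^2I(Y_i\le y)\le1/2$, then*

$$\rho(x,g)\le v+2\sum_iEY_iI(Y_i>y).$$

(iv) *Let the $Y_i$ be identically distributed and $1/n\le y\le1$. If $0<u\le\min\{1,\,nEY_1I(Y_1\ge y)\}$ and $g^y\ge1+1/u$, then $\rho(x,g)\ge u$.*

*Proof* (i) Passing from $(x,g)$ to $(rx,g')$ increases neither $Y_i$ nor $w(Y_i)$. Indeed, $Y_i$ is divided by $r$ on $\{|X_i-m_i|\le x\}$, and elsewhere $w(Y_i)$ already has its largest value $1/u$.

(ii) We always have $\Phi(u)\le\sum_iEY_iw(Y_i)$. Let $l=\log(eg)\ge1$. For $y\le1/l$, convexity gives $(eg/u)^y-1\le ly(eg/u)^{1/l}\le ely/u$. So $w(y)\le(e/u)\min\{ly,1\}$, and (ii) follows.

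(iii) Let $u$ be the asserted bound, which we may assume to be at most $1$. We have $w(z)\le L_0e^{L_0y}z$ for $z\le y$, and $w\le1/u$. Hence $\Phi(u)<1$.

(iv) Here $w=1/u$ on $[y,1]$. If $P(Y_1\ge y)\ge u$, then $\Phi(u)\ge ny\ge1$. Otherwise $\Phi(u)\ge nEY_1I(Y_1\ge y)/u\ge1$. □

## 3 Complete convergence for arrays of row-wise WOD random variables

Let $b_n\ge0$. We consider the properties

$$\sum_{n=1}^\infty b_nP\Big(\Big|\sum_{i=1}^{k_n}X_{ni}\Big|>\varepsilon\Big)<\infty\quad\text{for all }\varepsilon>0, \tag{7}$$

$$\sum_{n=1}^\infty b_nP\Big(\max_{k\le k_n}\Big|\sum_{i=1}^{k}X_{ni}\Big|>\varepsilon\Big)<\infty\quad\text{for all }\varepsilon>0. \tag{8}$$

Following work of Kruglov et al. (2006) on independent rows, Wang et al. (2014, Theorem 3.2) proved the next result.

**Theorem 3.1** *Let $\{X_{ni}\}$ be row-wise WOD with coefficients $g_n$ and mean zero. Suppose that $\sum_nb_n\sum_iP(|X_{ni}|>\varepsilon)<\infty$ for all $\varepsilon>0$, and that $\sum_nb_ng_n(\sum_iE|X_{ni}|^p)^J<\infty$ for some $J\ge1$ and $0<p\le2$. Then (7) holds.*

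The main result of this paper replaces these hypotheses by the exact condition.

**Theorem 3.2** *Let $\{F_{ni},1\le i\le k_n,n\ge1\}$ be arbitrary distributions, and let $g_n\ge1$ and $b_n\ge0$ be arbitrary. Let $\rho_n$, $R_n$ and $R_n^*$ be the quantities of Definition 1.2 for the $n$th row. Then (7) holds for every row-wise WOD array with marginals $F_{ni}$ and coefficients $g_n$ if and only if*

$$\sum_{n=1}^\infty b_nR_n(\varepsilon,g_n)<\infty\quad\text{for all }\varepsilon>0. \tag{9}$$

*Likewise, (8) holds for every such array if and only if (9) holds with $R_n^*$ in place of $R_n$.*

*Proof* Sufficiency follows from the upper bounds in Theorem 2.1. Suppose that the series in (9) diverges for some $\varepsilon$. By Theorem 2.1, the law of each row can be chosen so that

$$P\Big(\Big|\sum_iX_{ni}\Big|>\delta\varepsilon\Big)\ge\delta R_n(\varepsilon,g_n).$$

Then (7) fails. The same argument applies to $R_n^*$ and (8). □

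*Remark 3.1* Necessity refers to the whole class in Definition 1.1; a particular array may converge without (9). Every sufficient condition for this class that involves only the marginals, $g_n$ and $b_n$ implies (9).

*Remark 3.2* Let $k_n=n$, $b_n=1$ and $P(X_{ni}=\pm1/n)=1/2$. Theorem 3.1 allows only polynomially bounded $g_n$. With median $0$ and $1/n\le\varepsilon<1$, direct calculation gives

$$R_n^*(\varepsilon,g_n)=R_n(\varepsilon,g_n)=\min\{1,\,eg_n(1+\varepsilon)^{-n\varepsilon}\}.$$

So the exact condition in this example is $\log g_n=o(n)$.

**Corollary 3.1** *Suppose that $g_n=O((1+b_n)^r)$ for some $r\ge0$. If (7) holds for a row-wise independent array, then it holds for every row-wise WOD array with the same marginals and with coefficients $g_n$. The same is true of (8).*

*Proof* By the last assertion of Theorem 2.1, (9) or its starred version holds with $g_n$ replaced by $1$. In particular, $b_n\rho_n(\varepsilon,1)<1$ for large $n$. For such $n$, suppose $\rho_n(\varepsilon,1)<1$ and take $u$ slightly larger than $\rho_n(\varepsilon,1)$. Then $1+b_n\le2/u$, so $\log(eg_n/u)\le r'\log(e/u)$ with $r'\ge1$ independent of $n$ and $\varepsilon$. Lemma 2.5(i) gives $\rho_n(r'\varepsilon,g_n)\le\rho_n(\varepsilon,1)$, which is trivial when $\rho_n(\varepsilon,1)=1$. Now apply Theorem 3.2. □

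We turn to the weighted sums of Wang et al. (2014, Theorem 3.3), keeping their assumptions on the weights.

**Theorem 3.3** *Let $\beta\ge-1$ and $p\ge1$. Let $\{X_{ni}\}$ be row-wise WOD with coefficients $g_n$, with mean zero, and stochastically dominated by $X$. Suppose that, for some $\gamma>0$ and $q<p$,*

$$\max_i|a_{ni}|=O(n^{-\gamma}),\qquad \sum_i|a_{ni}|^q=O(n^{-1-\beta+\gamma(p-q)}). \tag{10}$$

*If $p\ge2$, suppose also that $\sum_i|a_{ni}|^t=O(n^{-\alpha})$ for some $0<t\le2$ and $\alpha>0$. Assume one of the following.*

(i) *Either $\beta>-1$ or $p\ge2$; $g_n=O(n^r)$ for some $r\ge0$; and $E|X|^p<\infty$.*

(ii) *$\beta=-1$ and $p<2$; $\log(eg_n)=O(\ell(n))$ for a nondecreasing $\ell:[0,\infty)\to[1,\infty)$ with $\ell(z^2)\le C\ell(z)$; and $EH(|X|)<\infty$, where*

$$H(z)=z^p\ell(z)^{p-1}\ \text{ if } 1<p<2,\qquad H(z)=z\log(e\ell(z))\ \text{ if } p=1.$$

*Then*

$$\sum_{n=1}^\infty n^\beta P\Big(\max_{k\le k_n}\Big|\sum_{i=1}^ka_{ni}X_{ni}\Big|>\varepsilon\Big)<\infty\quad\text{for all }\varepsilon>0. \tag{11}$$

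*Proof* By separating positive and negative weights, we may assume $a_{ni}\ge0$. The second bound in (10) remains true when $q$ is replaced by any larger exponent. So we may assume $q>0$, and $q\ge1$ if $p>1$.

The medians $m_{ni}$ of $X_{ni}$ are bounded in absolute value by some $m\ge2^\gamma$. Hence $V_{ni}=|X_{ni}-m_{ni}|$ is stochastically dominated by $V=|X|+m$, which satisfies the same moment condition as $|X|$. Fix $\varepsilon>0$. For the array $\{a_{ni}X_{ni}\}$ we have $Y_{ni}=(a_{ni}V_{ni}/\varepsilon)\wedge1$. Since the means vanish,

$$\max_k|A_k(\varepsilon)|\le\sum_iE(a_{ni}V_{ni}-\varepsilon)^+\le Cn^{-1-\beta}EV^pI(V>cn^\gamma)\to0 .$$

By Theorem 3.2, it remains to prove $\sum_nn^\beta\rho_n(\varepsilon,g_n)<\infty$.

*Case (i).* We have $\sum_iEY_{ni}^2=O(n^{-c})$. This follows from $Y_{ni}^2\le Y_{ni}^p$ if $p<2$, and from $Y_{ni}^2\le Y_{ni}^t$ if $p\ge2$. Take $v=n^{-\beta-2}$ in Lemma 2.5(iii), so that $L_0=O(\log n)$. For a sufficiently small fixed $y$, its hypothesis holds for all large $n$. Therefore

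$$n^\beta\rho_n(\varepsilon,g_n)\le n^{-2}+2n^\beta\sum_iP(Y_{ni}>y)\le n^{-2}+Cn^{-1+\gamma(p-q)}EV^qI(V>cn^\gamma).$$

The right side has sum at most $C+CEV^p$.

*Case (ii).* By Lemma 2.5(ii),

$$\rho_n(\varepsilon,g_n)\le CEf_n(V),\qquad f_n(v)=\sum_i\min\{\ell(n)a_{ni}^2v^2,\ a_{ni}v,\ 1\}.$$

It suffices to show that $\sum_nn^{-1}f_n(v)\le CH(v)$ for $v\ge m$. Put $N=(v\ell(v))^{1/\gamma}\ge2$. Iterating $\ell(z^2)\le C\ell(z)$ gives $\ell(z')\le C\ell(z)(\log z'/\log z)^C$ for $z'\ge z\ge2$. Consequently $\ell(N)\le C\ell(v)$, and

$$\sum_{n>N}\frac{f_n(v)}n\le Cv^2\sum_{n>N}\ell(n)n^{-1+\gamma(p-2)}\le Cv^p\ell(v)^{p-1}.$$

If $p>1$, the inequality $\min\{lz^2,z\}\le l^{q-1}z^q$ gives

$$\sum_{n\le N}\frac{f_n(v)}n\le C\ell(N)^{q-1}v^qN^{\gamma(p-q)}\le Cv^p\ell(v)^{p-1}.$$

If $p=1$, then $f_n(v)\le Cv^qn^{\gamma(1-q)}$ and $f_n(v)\le Cv$. Use the first bound for $n\le v^{1/\gamma}$ and the second for $v^{1/\gamma}<n\le N$. This gives $\sum_{n\le N}n^{-1}f_n(v)\le Cv\log(e\ell(v))$. □

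*Remark 3.3* Wang et al. (2014) obtain (11) without the maximum when $g_n=O(n^{\gamma\lambda})$ and $E|X|^{p+\lambda}<\infty$. They require $0\le\lambda<1$, and $\lambda<2-p$ if $1<p<2$. Theorem 3.3 contains that result: in (ii), take $\ell=1$ if $\lambda=0$ and $\ell(z)=\log(e+z)$ otherwise. For special cases of (i) without the maximum, see Lita da Silva (2019). For polynomial coefficients, Corollary 4.1 shows that the function $H$ in (ii) is optimal.

## 4 Strong laws of large numbers for sequences of WOD random variables

For a sequence, the orthant inequalities constrain all initial segments at once. Nearly extremal blocks cannot simply be joined independently, because their coefficients would multiply. The entropy bound in Lemma 2.4 overcomes this difficulty.

### 4.1 Theoretical results

Let $F_1,F_2,\dots$ be distributions. In this section $\rho_j$ and $R_j^*$ refer to the block $B_j=\{i:2^j\le i<2^{j+1}\}$, $j\ge0$.

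**Theorem 4.1** *Let $\gamma>0$, and let $g(n)\ge1$ be nondecreasing. If $n^{-\gamma}S_n\to0$ a.s. for every WOD sequence with marginals $F_i$ and coefficients $g(n)$, then*

$$\sum_{j=0}^\infty R_j^*(\varepsilon2^{j\gamma},g(2^j))<\infty\quad\text{for all }\varepsilon>0. \tag{12}$$

*The converse holds provided that $\log(eg(2n))\le C\log(eg(n))$.*

*Proof* Let $M_j$ be the maximal absolute partial sum within $B_j$. Then $n^{-\gamma}S_n\to0$ is equivalent to $2^{-j\gamma}M_j\to0$. The block $B_j$ is WOD with coefficient $g(2^{j+1})$. So the converse follows from Lemma 2.5(i), Theorem 2.1 and the Borel–Cantelli lemma.

Now suppose that the strong law holds for every admissible sequence. Apply it to the independent one. The Borel–Cantelli lemma and Theorem 2.1 give (12) with $g$ replaced by $1$. This disposes of the indicators in $R_j^*$. By Lemma 2.5(i), it also proves (12) when $g$ is bounded.

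It remains to exclude the case where $g(n)\to\infty$ and $\sum_j\rho_j(\varepsilon2^{j\gamma},g(2^j))=\infty$ for some $\varepsilon$. Put

$$G_j=g(2^j)^{1/2},\qquad l_j=\log G_j,\qquad x_j=\varepsilon2^{j\gamma}/2,\qquad u_j=\rho_j(x_j,G_j).$$

By Lemma 2.5(i), $\sum_ju_j=\infty$. Let $\mu_j$ be the product measure on block $j$, and let $D_j\le G_j$ be the density given by Lemma 2.4 for $(x_j,G_j)$.

Choose $j_0$ with $l_{j_0}>1$, and let all variables in earlier blocks be independent. Put $Z_{j_0-1}=1$. For $j\ge j_0$, define $J_j=I(Z_{j-1}\le G_j)$. Given the past, let block $j$ have density $D_j$ with respect to $\mu_j$ if $J_j=1$, and density $1$ otherwise. Let $Z_j$ be $Z_{j-1}$ times this density.

Each $X_i$ then has distribution $F_i$. The joint density of the blocks up to $j$ is $Z_j$, and induction gives $Z_j\le G_j^2=g(2^j)$. Since $g(2^j)\le g(n)$ for $n\in B_j$, the sequence is WOD with coefficients $g(n)$.

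We claim that $\sum_jJ_ju_j=\infty$ a.s. For $0<s\le1$ and $0\le z\le e^{1/s}$,

$$z^{1+s}-1-(1+s)(z-1)\le2es\,(z\log z-z+1).$$

Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives satisfy the same inequality. The entropy bound in Lemma 2.4 and Jensen's inequality therefore give

$$\int D_j^{1+1/l_j}d\mu_j\le1+2eu_j,\qquad \int D_j^{1-1/l_j}d\mu_j\le1 .$$

Let $T_j=\sum_{i=j_0}^jl_i^{-1}\log(Z_i/Z_{i-1})$, which is a.s. finite. Then $e^{-T_j}$ and $\exp\{T_j-2e\sum_{i=j_0}^jJ_iu_i\}$ are nonnegative supermartingales, so both have finite limits a.s. Hence $T_j$ has a finite limit a.s. on the event $\{\sum_jJ_ju_j<\infty\}$. On this event Kronecker's lemma gives $\log Z_j=o(l_j)$, and thus $J_j=1$ for all large $j$. Since $\sum_ju_j=\infty$, the event is null, as claimed.

Given the past, the probability that $M_j>\delta x_j$ is at least $\delta J_ju_j$. By the conditional Borel–Cantelli lemma, $M_j>\delta x_j$ infinitely often a.s. This contradicts the strong law. □

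### 4.2 The case of identically distributed random variables

For $k_n=n$, $X_{ni}=X_i$, $a_{ni}=n^{-1/p}$ and $\beta=-1$, condition (10) holds with $\gamma=1/p$. In this case (11) implies $n^{-1/p}S_n\to0$ a.s., by the Borel–Cantelli lemma along $n=2^j$.

**Theorem 4.2** *Let $1\le p<2$, $E|X|<\infty$ and $EX=0$. Let $g(n)\ge1$ be nondecreasing with $\log g(n)\asymp\log n$ as $n\to\infty$. Then $n^{-1/p}S_n\to0$ a.s. for every WOD sequence with coefficients $g(n)$ and terms distributed as $X$ if and only if*

$$E|X|\log\log(3+|X|)<\infty\qquad\text{when }p=1, \tag{13}$$

$$\sum_{i=1}^\infty\psi(\omega_i)<\infty\qquad\text{when }1<p<2. \tag{14}$$

*Here $\omega_i=2^{ip}i^{p-1}P(|X|>2^i)$, $\psi(z)=z\,[\log(e+1/z)]^{1-p}$ and $\psi(0)=0$.*

*Proof* Let $m$ be a median of $X$ and $V=|X-m|$. For block $j$, write $n=2^j$, $x=\varepsilon n^{1/p}$, $Y=(V/x)\wedge1$ and $\rho_j=\rho_j(x,g(n))$. In the proofs of necessity we take $\varepsilon=1$; Theorem 4.1 then gives $\sum_j\rho_j<\infty$.

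*Case 1: $p=1$.* Sufficiency follows from Theorem 3.3(ii) with $\ell(z)=\log(e+z)$. For necessity, put $y=j^{-1/2}$ and $u_j=EVI(ny\le V\le n)$, so that $u_j\to0$. If $j$ is large and $u_j\ge j^{-2}$, then $g(n)^y\ge e^{c\sqrt j}\ge1+1/u_j$, and Lemma 2.5(iv) gives $\rho_j\ge u_j$. Hence $\sum_ju_j<\infty$. For large $v$, at least $c\log\log v$ indices $j$ satisfy $2^jj^{-1/2}\le v\le2^j$. This proves (13).

*Case 2: $1<p<2$.* The function $\psi$ is increasing, $\psi(2z)\le C\psi(z)$, and $\psi(sz)\le s\psi(z)$ for $s\le1$. In particular, replacing $|X|$ by $V$ in $\omega_i$ does not affect (14). We make this replacement.

*Sufficiency.* Fix $0<\theta<\min\{p-1,2-p\}$ and put

$$v_i=\max\Big\{i^{-2},\ \sup_k2^{-\theta|i-k|}\omega_k\Big\},\qquad \lambda_i=\log(e+1/v_i).$$

Since $\psi(v_i)\le i^{-2}+\sum_k2^{-\theta|i-k|}\psi(\omega_k)$, we have $\sum_i\psi(v_i)<\infty$. Also $v_i\to0$, $v_{i+1}\asymp v_i$ and $\lambda_i=O(\log i)$. It follows that $\sum_ii^{1-p}\omega_i<\infty$, that is, $EV^p<\infty$. So $\max_k|A_k(x)|\le nE(V-x)^+=o(x)$, and by Theorem 4.1 we need only prove $\sum_j\rho_j<\infty$.

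Summing over dyadic ranges of $V$ and using $\omega_k\le2^{\theta|i-k|}v_i$, we obtain

$$EV^2I(V\le2^i)\le C2^{i(2-p)}i^{1-p}v_i,\qquad EVI(V>2^i)\le C2^{i(1-p)}i^{1-p}v_i . \tag{15}$$

Let $\kappa>0$. For large $j$, let $i=i(j)$ be the largest index with $i2^i/\lambda_i\le\kappa x$, and put $y=2^i/x$. Successive ratios of $i2^i/\lambda_i$ are bounded. Hence $c\lambda_i/i\le y\le\kappa\lambda_i/i$, $j\sim pi$, and each $i$ arises from a bounded number of $j$.

For large $j$ we have $L_0=\log(eg(n)j^2)\le C_0i$, with $C_0$ independent of $\kappa$. Choose $\kappa=1/(2C_0)$. By (15),

$$L_0e^{L_0y}\,nEY^2I(Y\le y)\le Ce^{\lambda_i/2}\lambda_i^{2-p}v_i\to0,$$

$$nEYI(Y>y)\le C(iy)^{1-p}v_i\le C\psi(v_i).$$

Lemma 2.5(iii) gives $\rho_j\le j^{-2}+C\psi(v_{i(j)})$ for large $j$, and this is summable.

*Necessity.* Now put $v_i=\omega_i\wedge1$ and $\lambda_i=\log(e+1/v_i)$. It suffices to prove $\sum_i\psi(v_i)<\infty$, and we need only consider large $i$ with $v_i\ge i^{-2}$.

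Let $K\ge1$, and let $j=j(i)$ be the largest index with $x=2^{j/p}\le i2^i/(K\lambda_i)$. Then $j\sim pi$, and $y=2^i/x$ lies between $K\lambda_i/i$ and $2K\lambda_i/i$. In particular $1/n\le y\le1$ for large $i$, and

$$nEYI(Y\ge y)\ge nyP(V>2^i)=(iy)^{1-p}\omega_i\ge\frac{\psi(v_i)}{2K}=:u .$$

We have $1/u\le2Ke^{2\lambda_i}$ and $g(n)^y\ge e^{cK\lambda_i}$, with $c$ independent of $K$. Since $\lambda_i\ge1$, a sufficiently large fixed $K$ gives $g(n)^y\ge1+1/u$. By Lemma 2.5(iv), $\psi(v_i)\le2K\rho_{j(i)}$.

If $k<i$ and $j(k)=j(i)$, then $\lambda_i\ge2^{i-k-1}\lambda_k$. Since $e^{-\lambda_i}\le v_i\le4e^{-\lambda_i}$, this implies

$$\psi(v_i)\le4\exp\{1-2^{i-k-1}\}\,\psi(v_k).$$

Take for $k$ the least of the indices under consideration with $j(k)=j$. We get $\sum_{i:j(i)=j}\psi(v_i)\le C\rho_j$, and summation over $j$ proves (14). □

**Corollary 4.1** *Let $1\le p<2$ and $r>0$, and let $H$ be as in Theorem 3.3(ii) with $\ell(z)=\log(e+z)$. Let $h\ge0$ satisfy $\liminf_{z\to\infty}h(z)/H(z)=0$. There is a WOD sequence of identically distributed symmetric variables, with coefficients $n^r$ and $E[|X_1|^p+h(|X_1|)]<\infty$, for which (11) fails with $\beta=-1$, $k_n=n$ and $a_{ni}=n^{-1/p}$.*

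*Proof* Choose $1\le z_1<z_2<\dots\to\infty$ with $h(z_k)+z_k^p\le2^{-k}H(z_k)$. Let $X$ be symmetric with $P(|X|=z_k)=1/H(z_k)$ and the remaining mass at $0$. If $p=1$, then (13) fails. If $p>1$, then $\omega_i\not\to0$, so (14) fails. Theorem 4.2 gives a sequence that violates the strong law, and hence (11). □

The final result shows that the strong law of Chen et al. (2010) extends to no class with nondecreasing unbounded coefficients.

**Corollary 4.2** *Let $g(n)\ge1$ be nondecreasing. Then $S_n/n\to EX_1$ a.s. for all integrable, identically distributed WOD sequences with coefficients $g(n)$ if and only if $g$ is bounded.*

*Proof* For bounded $g$ this is the theorem of Chen et al. (2010); it also follows from Theorem 3.3(ii) with $\ell=1$. Let $g$ be unbounded. Choose positive integers $i_k$ with

$$i_{k+1}>i_k+2^k,\qquad \log g(2^{i_k})\ge2^{2^k}\log(1+2^k).$$

Let $X$ be symmetric with $P(|X|=2^{i_k})=2^{-k-i_k}$, $k\ge1$, and the remaining mass at $0$. Then $E|X|=1$. For $i_k\le j<i_k+2^k$, Lemma 2.5(iv) with $n=x=2^j$ and $y=2^{i_k-j}$ gives $\rho_j(2^j,g(2^j))\ge2^{-k}$. So (12) fails for $\gamma=1$, and Theorem 4.1 applies. □
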